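# A series test for Stute's representation of classical and smooth empirical copula processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a random sample whose copula has continuous first-order partial derivatives, we study when Stute's almost sure representation holds. We treat the empirical copula and all its smooth, possibly data-adaptive versions with smoothing variances $O(u(1-u)/n)$. Under a nondegeneracy condition, which follows from the usual second-order assumption and is used only for necessity, two characterizations are obtained. The remainder has the Bahadur–Kiefer order if and only if a series built from second differences of the copula converges. It tends to zero almost surely if and only if, in angular coordinates, the gradient of the copula has modulus of continuity $o((\log\log 1/t)^{-1/2})$. Continuity of the derivatives alone gives a remainder $o((\log\log n)^{1/2})$. No $\sqrt n$-consistent estimator improves on this bound, whatever additive statistic is used to approximate it, even among Archimedean copulas that are analytic on the open cube.

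## 1. Introduction

Consider independent copies $\mathbf X_1,\mathbf X_2,\dots$ of a random vector in $\mathbb R^d$, $d\ge2$, with continuous marginal distribution functions (d.f.s) $F_1,\dots,F_d$ and copula $C$. Put $U_{ij}=F_j(X_{ij})$. Write $G_n$ for the empirical d.f. of $\mathbf U_1,\dots,\mathbf U_n$, $G_{n,j}$ for its margins, $\alpha_n=\sqrt n(G_n-C)$ and $\alpha_{n,j}(u)=\sqrt n\{G_{n,j}(u)-u\}$. The empirical copula and the associated process are
$$C_n(\mathbf u)=\frac1n\sum_{i=1}^n\prod_{j=1}^d\mathbf 1\{G_{n,j}(U_{ij})\le u_j\},\qquad \mathbb C_n=\sqrt n(C_n-C).$$
We denote the supremum norm on $[0,1]^d$ by $\|\cdot\|$ and the Euclidean norm by $|\cdot|$. First-order theory rests on the following assumption of Segers [12].

**Condition 1.1** (First-order smoothness). Each $\dot C_j=\partial C/\partial u_j$ exists and is continuous on $V_j=\{\mathbf u\in[0,1]^d:0<u_j<1\}$.

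Set $\dot C_j=0$ outside $V_j$ and
$$\tilde{\mathbb C}_n(\mathbf u)=\alpha_n(\mathbf u)-\sum_{j=1}^d\dot C_j(\mathbf u)\alpha_{n,j}(u_j).$$
Under Condition 1.1, $\|\mathbb C_n-\tilde{\mathbb C}_n\|\to0$ in probability [12, Proposition 3.1]. Stute's representation [15, 16] is the stronger assertion that, almost surely (a.s.),
$$\|\mathbb C_n-\tilde{\mathbb C}_n\|=O(r_n),\qquad r_n=n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}.\tag{1.1}$$
This is Kiefer's rate for sample quantiles [8]; see [4] for a multivariate version of his law. Segers [12, Proposition 4.2] established (1.1) by adding a second assumption.

**Condition 1.2** (Second-order smoothness). Each $\ddot C_{ij}=\partial^2C/\partial u_i\partial u_j$ exists and is continuous on $V_i\cap V_j$, where $|\ddot C_{ij}(\mathbf u)|\le L/\max\{u_i(1-u_i),u_j(1-u_j)\}$ for a constant $L$.

Kojadinovic and Yi [10] introduced the smooth estimators
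$$C_n^\nu(\mathbf u)=\int C_n(\mathbf w)\,d\nu_{\mathbf u}(\mathbf w),$$
where $\nu_{\mathbf u}$ is a probability measure on $[0,1]^d$ with mean $\mathbf u$ that may depend on $n$ and, measurably, on $\mathbf X_1,\dots,\mathbf X_n$. Examples are $C_n$ itself, empirical Bernstein copulas [11] and the empirical beta copula [13].

**Condition 1.3** (Spread of the smoothing). There is a constant $\kappa$ such that $\int(w_j-u_j)^2d\nu_{\mathbf u}(\mathbf w)\le\kappa u_j(1-u_j)/n$ for all $n$, $\mathbf u$, $j$ and all data sets.

The object of this note is the remainder
$$R_n^\nu=\sqrt n(C_n^\nu-C)-\tilde{\mathbb C}_n .$$
Under Conditions 1.1–1.3, Kojadinovic [9] proved that $\|R_n^\nu\|=O(n^{-1/6})$ a.s. He recovered the rate $r_n$ when the factor $1/n$ in Condition 1.3 is replaced by $n^{-\gamma}$ with $\gamma>5/4$. His motivation came from open-end change-point detection, where the aim is to show that
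$$\sup_{N>n}\;\max_{k\le N}\;(k/N)^{1/2}\|R_k^\nu\|\to0\quad\text{in probability}.\tag{1.2}$$
The left side decreases to $\limsup_k\|R_k^\nu\|$, so (1.2) is equivalent to $\|R_n^\nu\|\to0$ a.s.

The related results of [2] and [3], on weighted convergence and on growing dimension, also assume Condition 1.2 or a version of it. Weaker sufficient conditions are known for sample quantiles [5], but we know of no earlier necessary condition for (1.1) or (1.2). We give criteria for both that are sufficient under Conditions 1.1 and 1.3, and necessary under an additional nondegeneracy condition. We also show that under Condition 1.1 alone, no other $\sqrt n$-consistent estimator can restore almost sure linearity.

## 2. Main results

We measure smoothness in angular coordinates, a familiar device in approximation theory [6]. Let $s(t)=\sin^2(t/2)$, applied to vectors componentwise, and
$$\Gamma(\boldsymbol\theta)=C\{s(\boldsymbol\theta)\},\qquad\boldsymbol\theta\in\mathbb R^d.$$
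Under Condition 1.1, $\partial_j\Gamma(\boldsymbol\theta)=\dot C_j\{s(\boldsymbol\theta)\}\sin(\theta_j)/2$ is continuous on $\mathbb R^d$, because $0\le\dot C_j\le1$. By periodicity, the modulus of continuity
$$\omega(t)=\sup_{|\boldsymbol\theta-\boldsymbol\theta'|\le t}|\nabla\Gamma(\boldsymbol\theta)-\nabla\Gamma(\boldsymbol\theta')|$$
tends to zero with $t$. Define the *level* $m(t)\in\{0,1,\dots\}$ of $t\in\mathbb R$ by $2^{-m(t)-1}<|\sin t|\le2^{-m(t)}$, with $m(t)=\infty$ if $\sin t=0$. With $\mathbf e_j$ the $j$th unit vector, put
$$\delta_{k,m}=\sup\big\{|\Gamma(\boldsymbol\theta+h\mathbf e_j)-2\Gamma(\boldsymbol\theta)+\Gamma(\boldsymbol\theta-h\mathbf e_j)|:\ 1\le j\le d,\ m(\theta_j)=m,\ |h|\le2^{-k}\big\}.$$

**Condition 2.1** (Nondegeneracy). The eigenvalues of the correlation matrix of $(\mathbf 1\{U_{1j}\le u_j\})_{j\le d}$ are at least $c_0>0$ for all $\mathbf u\in(0,1)^d$.

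This holds if $C$ has a density bounded away from zero, by comparing variances with those under independence. It also follows from Conditions 1.1 and 1.2. To see this, fix $j$. Given $U_{1j}=t$, the probabilities of the $2^{d-1}$ values of the other indicators are signed sums of values of $\dot C_j$, so their derivatives in $t$ are $O(1/\{t(1-t)\})$. The value most likely at $t=u_j$ thus keeps probability at least $2^{-d}$ for $|t-u_j|\le cu_j(1-u_j)$, where $c=c(d,L)>0$. Hence two indicator vectors differing only in entry $j$ both have probability at least $2^{-d}cu_j(1-u_j)$. A combination of the standardized indicators with coefficients $a_1,\dots,a_d$ therefore has variance at least $2^{-d-1}c\max_ja_j^2$.

We allow any rate
$$\rho_n=n^{-\beta/2}(\log n)^{\beta_1}(\log\log n)^{\beta_2}\quad\text{with}\quad0<\beta\le\tfrac12,\quad r_n=O(\rho_n).$$
Put $\varepsilon_k=2^{-k}\rho_{4^k}$ and, reading terms with $\delta_{k,m}=0$ as zero,
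$$S(\lambda)=\sum_{k\ge1}\ \sum_{0\le m\le k/2}\exp\Big\{-\lambda\Big(\frac{\varepsilon_k}{\delta_{k,m}}\Big)^{2/(1+\beta)}\Big\}.$$

**Theorem 2.2.** *Assume Conditions 1.1 and 1.3.*

(i) *If $S(\lambda)<\infty$ for some $\lambda>0$, then $\|R_n^\nu\|=O(\rho_n)$ a.s.*

(ii) *If $S(\lambda)=\infty$ for all $\lambda>0$ and Condition 2.1 holds, then $\limsup_n\|R_n^\nu\|/\rho_n=\infty$ a.s.*

Stute's representation is the case $\rho_n=r_n$, for which the exponent is $4/3$ and $\varepsilon_k\asymp2^{-3k/2}k^{1/2}(\log k)^{1/4}$. The test does not involve $\nu$. Under Conditions 1.1, 1.3 and 2.1, smoothing can therefore neither destroy nor restore the representation.

Only differences along the coordinate axes enter the test. The bounds of Condition 1.2 with $i=j$ already give $\delta_{k,m}\le(L+1/2)4^{-k}$, so that $S(\lambda)<\infty$. In particular, the rate $n^{-1/6}$ of [9] improves to $r_n$.

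The next result settles (1.2). Let
$$\Lambda=\limsup_{t\downarrow0}\ \omega(t)\{\log\log(1/t)\}^{1/2}\in[0,\infty].$$

**Theorem 2.3.** *Under Conditions 1.1 and 1.3, $\|R_n^\nu\|=o((\log\log n)^{1/2})$ and $\limsup_n\|R_n^\nu\|\le K_2\Lambda$ a.s. If Condition 2.1 also holds, then $\limsup_n\|R_n^\nu\|\ge K_1\Lambda$ a.s., so that (1.2) holds if and only if $\Lambda=0$. The constants $K_1,K_2\in(0,\infty)$ depend at most on $d$, $\kappa$ and $c_0$.*

For illustration, take $C(u,v)=uv+f(u)v(1-v)$ with $f\in C^1[0,1]$, $f(0)=f(1)=0$ and $|f'|\le1/2$. The density is at least $1/2$, and Conditions 1.1 and 2.1 hold. In the first two examples, $f$ is smooth away from $1/2$, the formula is for small $|t|$, and $c>0$ is small.

- Let $f(1/2+t)=c|t|(\log\log1/|t|)^{-b}$ with $b>0$. Then $\omega(t)\asymp(\log\log1/t)^{-b}$. Almost surely, $\limsup\|R_n^\nu\|$ is zero for $b>1/2$, positive and finite for $b=1/2$, and infinite for $b<1/2$.
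- Let $f(1/2+t)=c|t|^{3/2}(\log1/|t|)^{1/2}(\log\log1/|t|)^b$ and $\rho_n=r_n$. Then $\delta_{k,0}\asymp\varepsilon_k(\log k)^{b-1/4}$, while $\delta_{k,m}=O(4^{-k})$ uniformly in $m\ge1$. Stute's representation holds exactly when $b\le-1/2$.
- Again with $\rho_n=r_n$, let $f(u)=\sum_{i\ge2}a_i\varepsilon_ig\{2^i(u-1/2)\}$. Here $g$ is smooth, supported in $[-1/4,1/4]$ and satisfies $0\le g\le g(0)=1$, and the $a_i\ge0$ have a small sum. Then $a_k/2\le\delta_{k,0}/\varepsilon_k=O(2^{-k/3}+\sum_ia_i2^{-|k-i|/3})$, and the other levels are as before. The upper bound is summable, so Stute's representation holds, although $a_k$ may tend to zero arbitrarily slowly along a sparse subsequence.

The last two examples show that no condition of the form $\sup_m\delta_{k,m}=O(w_k)$ is both necessary and sufficient. Series are needed for the same reason as in laws of the iterated logarithm along subsequences [17].

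We do not characterize the copulas that violate Condition 2.1. The following lower bound does not use that condition, and it is not restricted to the estimators $C_n^\nu$.

**Theorem 2.4.** *Let $0<c_n=o((\log\log n)^{1/2})$. There exist d.f.s $F_{\mathbf p}$, $\mathbf p\in\mathcal P$, on $\mathbb R^d$ with continuous margins, and a probability measure $\mu$ on $\mathcal P$, with the following properties.*

(i) *The copula $C_{\mathbf p}$ of $F_{\mathbf p}$ is Archimedean with a completely monotone generator, is analytic on $(0,1)^d$ and satisfies Condition 1.1.*

(ii) *Let $\hat C_n$ be any estimators based on $\mathbf X_1,\dots,\mathbf X_n$ such that $\sqrt n\|\hat C_n-C_{\mathbf p}\|$ is bounded in probability under each $F_{\mathbf p}$. Then, for $\mu$-almost every $\mathbf p$ and all measurable real functions $f_{n,i}$, possibly depending on $\mathbf p$,*
$$\limsup_{n\to\infty}\frac{\sqrt n}{c_n}\sup_{\mathbf u\in[0,1]^d}\Big|\hat C_n(\mathbf u)-\sum_{i=1}^nf_{n,i}(\mathbf u,\mathbf X_i)\Big|=\infty\quad\text{a.s. under }F_{\mathbf p}.$$

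Under Condition 1.3, $C_n^\nu$ is such an estimator, and $C+n^{-1/2}\tilde{\mathbb C}_n$ is such a sum. The bound $o((\log\log n)^{1/2})$ in Theorem 2.3 is thus best possible under Condition 1.1, even if both the estimator and the linear term may be changed.

## 3. Proofs of Theorems 2.2 and 2.3

Conditions 1.1 and 1.3 are assumed throughout this section. The letter $K$ denotes finite nonrandom constants, which never depend on the parameters $A$ and $M$ introduced below. To each $n$ we attach the integer $k$ with $4^{k-1}<n\le4^k$.

Let $\varphi(u)=\{u(1-u)\}^{1/2}$, so that $s'=\varphi\circ s$ on $[0,\pi]$. For $\boldsymbol\theta\in[0,\pi]^d$ and $\mathbf u=s(\boldsymbol\theta)$, call the coordinate $j$ *active* if $m(\theta_j)\le k/2$. Define $\mathbf Z_n(\boldsymbol\theta)$ by $Z_{n,j}(\boldsymbol\theta)=-\alpha_{n,j}(u_j)/\varphi(u_j)$ for active $j$ and $Z_{n,j}(\boldsymbol\theta)=0$ otherwise. Put
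$$D(\boldsymbol\theta,\mathbf h)=\Gamma(\boldsymbol\theta+\mathbf h)-\Gamma(\boldsymbol\theta)-\nabla\Gamma(\boldsymbol\theta)\cdot\mathbf h,\qquad T_n(\boldsymbol\theta,\mathbf z)=\sqrt n\,D(\boldsymbol\theta,\mathbf z/\sqrt n).$$
Note that $|D(\boldsymbol\theta,\mathbf h)|\le|\mathbf h|\omega(|\mathbf h|)$ and that $\omega$ is subadditive. Since $\Gamma$ is even and $2\pi$-periodic in each variable, we can always move $\boldsymbol\theta$ into $[0,\pi]^d$ by changing signs in $\mathbf h$.

Both theorems start from the approximation
$$\sup_{\boldsymbol\theta\in[0,\pi]^d}\big|R_n^\nu\{s(\boldsymbol\theta)\}-T_n\{\boldsymbol\theta,\mathbf Z_n(\boldsymbol\theta)\}\big|\le K\omega(2^{-k})+Kr_n,\tag{3.1}$$
which is proved in Lemma 3.2. Lemmas 3.1 and 3.3 describe the values taken by $\mathbf Z_n$, and Lemmas 3.4 to 3.6 turn this into bounds on the remainder.

**Lemma 3.1.** *Fix $j$, $m\le k/2$ and $0<x\le2^{k/2}$. The probability that $|Z_{n,j}(\boldsymbol\theta)|>x$ for some $n\in(4^{k-1},4^k]$ and some $\boldsymbol\theta$ with $m(\theta_j)=m$ is at most $64e^{-x^2/256}$. Consequently, a.s., $\sup_{\boldsymbol\theta}|\mathbf Z_n(\boldsymbol\theta)|\le K(\log\log n)^{1/2}$ for all large $n$.*

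**Proof.** At level $m$, we have $\varphi(u_j)>2^{-m-2}$ and $\min(u_j,1-u_j)\le b:=4^{-m}/2$. By symmetry, consider $u_j\le b$. The process $B_n(u)=\sqrt n\,\alpha_{n,j}(u)/(1-u)$ is a martingale in $u$ and in $n$. The summands of $B_n(b)$ are bounded by one and have variance at most $4^{-m}$. With $\sigma=2^{k-m}$, Doob's $L^2$ inequality, applied in each parameter, gives for $|t|\le1$
$$\mathbb E\max_{n\le4^k}\sup_{u\le b}e^{tB_n(u)}\le16\,\mathbb Ee^{tB_{4^k}(b)}\le16e^{\sigma^2t^2}.$$
Since $|Z_{n,j}|\le8|B_n(u_j)|/\sigma$, Markov's inequality with $t=\pm x/(16\sigma)$ yields the bound. For the last claim, take $x=32(\log k)^{1/2}$ and apply the Borel–Cantelli lemma. ∎

**Lemma 3.2.** *Almost surely, (3.1) holds for all large $n$.*

**Proof.** Almost surely, for all large $n$ and all $\mathbf v,\mathbf w\in[0,1]^d$,
$$|\alpha_n(\mathbf v)-\alpha_n(\mathbf w)|\le K\{(|\mathbf v-\mathbf w|+n^{-1/2})\log n\}^{1/2}.\tag{3.2}$$
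On the grid of mesh $1/n$, this follows from Bernstein's inequality and the Borel–Cantelli lemma, the variance being at most $\sum_j|v_j-w_j|$. Monotonicity of $G_n$ extends it off the grid.

Let $\mathbf Q_n(\mathbf w)$ be the vector of the empirical quantiles $G_{n,j}^{-1}(w_j)$. Then
$$C_n(\mathbf w)=G_n\{\mathbf Q_n(\mathbf w)\}+O(1/n),\qquad Q_{n,j}=w_j-n^{-1/2}\alpha_{n,j}(Q_{n,j})+O(1/n).$$
By the Chung–Smirnov law of the iterated logarithm, $|\mathbf Q_n(\mathbf w)-\mathbf w|\le K(\log\log n/n)^{1/2}$ for large $n$. By (3.2), replacing $\mathbf Q_n(\mathbf w)$ by $\mathbf u$ inside $\alpha_n$ or $\alpha_{n,j}$ costs at most $Kr_n+K(|\mathbf w-\mathbf u|\log n)^{1/2}$. By Condition 1.3 and Jensen's inequality, the $\nu_{\mathbf u}$-integral of this error is at most $Kr_n$.

Put $\boldsymbol\theta'=\boldsymbol\theta+\mathbf Z_n(\boldsymbol\theta)/\sqrt n$. Let $\eta_j=(w_j-u_j)/\varphi(u_j)$ for active $j$ and $\eta_j=0$ otherwise. Under $\nu_{\mathbf u}$, the vector $\boldsymbol\eta$ is centered and $\int|\boldsymbol\eta|^2d\nu_{\mathbf u}\le d\kappa/n$. For active $j$, Taylor's formula gives
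$$s(\theta_j'+\eta_j)=w_j-n^{-1/2}\alpha_{n,j}(u_j)+O(Z_{n,j}^2/n+\eta_j^2).$$
For inactive $j$, we have $\min(u_j,1-u_j)\le n^{-1/2}$, whence $|\alpha_{n,j}(u_j)|\le Kr_n$ and $\int|w_j-u_j|d\nu_{\mathbf u}\le Kn^{-3/4}$. Together with Lemma 3.1, these bounds show that
$$\sqrt n\int|\mathbf Q_n(\mathbf w)-s(\boldsymbol\theta'+\boldsymbol\eta)|\,d\nu_{\mathbf u}\le Kr_n .$$
As $C$ is Lipschitz, we obtain, with errors at most $Kr_n$,
$$\begin{aligned}\sqrt n\{C_n^\nu(\mathbf u)-C(\mathbf u)\}&=\alpha_n(\mathbf u)+\sqrt n\int\{\Gamma(\boldsymbol\theta'+\boldsymbol\eta)-\Gamma(\boldsymbol\theta)\}\,d\nu_{\mathbf u}+O(r_n),\\ \tilde{\mathbb C}_n(\mathbf u)&=\alpha_n(\mathbf u)+\nabla\Gamma(\boldsymbol\theta)\cdot\mathbf Z_n(\boldsymbol\theta)+O(r_n).\end{aligned}$$
Because $\boldsymbol\eta$ is centered, the difference is $T_n(\boldsymbol\theta,\mathbf Z_n)+\sqrt n\int D(\boldsymbol\theta',\boldsymbol\eta)\,d\nu_{\mathbf u}+O(r_n)$. Finally, $|D(\boldsymbol\theta',\boldsymbol\eta)|\le|\boldsymbol\eta|(1+2^k|\boldsymbol\eta|)\omega(2^{-k})$, so the middle term is at most $K\omega(2^{-k})$ in absolute value. ∎

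The proof of the next lemma uses the second moment method for mixtures of likelihood ratios, which is standard in minimax testing [7].

**Lemma 3.3.** *Under Condition 2.1, there is $\lambda_0=\lambda_0(d,c_0)>0$ with the following property. Let $(k_a,\boldsymbol\theta_a,\mathbf z_a)$ be a countable family in $\mathbb N\times[0,\pi]^d\times\mathbb R^d$ such that $\sup_a|\mathbf z_a|/k_a<\infty$ and $\mathbf z_a$ vanishes at the coordinates that are inactive for $(k_a,\boldsymbol\theta_a)$. Assume one of the following:*

(a) *the $k_a$ are distinct;*

(b) *each $\mathbf z_a$ is a multiple of $\mathbf e_j$ for an active coordinate $j$, of level $m_a$ say, and the pairs $(k_a,m_a)$ are distinct.*

*If $\sum_ae^{-\lambda_0|\mathbf z_a|^2}=\infty$, then for every $M>0$, with probability at least $1-2d/M^2$, infinitely many of the events $E_a=\{|\mathbf Z_{4^{k_a}}(\boldsymbol\theta_a)-\mathbf z_a|\le M\}$ occur.*

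**Proof.** Fix $a$, and let $n=4^{k_a}$ and $\mathbf u=s(\boldsymbol\theta_a)$. Let $\boldsymbol\xi(\mathbf v)$ have the entries $(u_j-\mathbf 1\{v_j\le u_j\})/\varphi(u_j)$, $j$ active, and let $\Sigma$ be its covariance matrix under $C$. Restricting $\mathbf z_a$ to the active coordinates, put $g_a=\frac43\mathbf z_a^\top\Sigma^{-1}\boldsymbol\xi$. Then $|g_a|\le K|\mathbf z_a|2^{k_a/2}\le\sqrt n$ once $k_a$ is large.

Define $\mathbb P_a$ by the likelihood ratio
$$L_a=\prod_{n/4<i\le n}\{1+n^{-1/2}g_a(\mathbf U_i)\}.$$
Under $\mathbb P_a$, the vector $\mathbf Z_n(\boldsymbol\theta_a)$ has mean $\mathbf z_a$ and its entries have variance at most $2$. Hence $\mathbb P_a(E_a)\ge1-2d/M^2$.

If $k_a\ne k_b$, then $L_a$ and $L_b$ are independent. If $k_a=k_b$, then $\mathbb EL_aL_b\le\exp|\mathbb Eg_ag_b|$, and we claim that, for a suitable $\lambda_0$,
$$|\mathbb Eg_ag_b|\le\lambda_0|\mathbf z_a||\mathbf z_b|\tau_{ab},\tag{3.3}$$
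where $\tau_{aa}=1$ and, in case (b), $\tau_{ab}=2^{-|m_a-m_b|}$. For $a=b$, this is Condition 2.1.

For $a\neq b$, note that the covariance of $\mathbf 1\{U_{1i}\le u\}$ and $\mathbf 1\{U_{1j}\le v\}$ is at most $2\min\{\varphi^2(u),\varphi^2(v)\}$ in absolute value. Standardized indicators at levels $m$ and $m'$ thus have absolute correlation at most $4\cdot2^{-|m-m'|}$. By the triangle inequality, this decay is preserved, up to constants, under products of matrices. By the Cayley–Hamilton theorem and Condition 2.1, $\Sigma^{-1}$ is a polynomial in $\Sigma$ of degree less than $d$ with bounded coefficients, so its entries have the same decay. Expanding $g_a$ and $g_b$ gives (3.3).

Take a finite subfamily and set $w_a=e^{-\lambda_0|\mathbf z_a|^2}$, $W=\sum w_a$ and $\bar L=W^{-1}\sum w_aL_a$. Since $e^{\tau y}-1\le\tau e^y$ for $0\le\tau\le1$ and $y\ge0$,
$$\operatorname{Var}\bar L\le W^{-2}\sum_{k_a=k_b}\tau_{ab}(w_aw_b)^{1/2}\le3/W.$$
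It follows that
$$\mathbb P\Big(\bigcup E_a\Big)\ge W^{-1}\sum w_a\mathbb P_a(E_a)-\mathbb E|\bar L-1|\ge1-2d/M^2-(3/W)^{1/2}.$$
Each $k$ occurs only finitely often, so the subfamily can be chosen with both $\min k_a$ and $W$ arbitrarily large. ∎

**Lemma 3.4.** *Assume Condition 2.1. Let $\mathcal K\subset\mathbb N$ and $0<x_k\le k^{1/2}$ be such that $x_k\to\infty$ along $\mathcal K$ and $\sum_{k\in\mathcal K}e^{-4\lambda_0x_k^2}=\infty$. Then, a.s., for infinitely many $k\in\mathcal K$,*
$$\|R^\nu_{4^k}\|\ge x_k\,\omega(2^{-k})/4-Kr_{4^k}.$$

**Proof.** Let $n=4^k$ and $t=x_k2^{-k}$. In the identity
$$\{\nabla\Gamma(\boldsymbol\theta+\mathbf v)-\nabla\Gamma(\boldsymbol\theta)\}\cdot\mathbf h=D(\boldsymbol\theta,\mathbf v+\mathbf h)-D(\boldsymbol\theta,\mathbf v)-D(\boldsymbol\theta+\mathbf v,\mathbf h),$$
the left side equals $t\omega(t)$ for some $\boldsymbol\theta$ and some $|\mathbf v|,|\mathbf h|\le t$. Hence there are $\boldsymbol\theta_k\in[0,\pi]^d$ and $|\mathbf z_k|\le2x_k$ with $|T_n(\boldsymbol\theta_k,\mathbf z_k)|\ge x_k\omega(t)/3$.

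On the ball of radius $3x_k$, the gradient of $T_n(\boldsymbol\theta_k,\cdot)$ has norm at most $3\omega(t)$. Its inactive entries are at most $K2^{-k/2}$, since $|\partial_j\Gamma(\boldsymbol\theta)|\le|\sin\theta_j|/2$. Setting the inactive entries of $\mathbf z_k$ to zero therefore changes $T_n$ by at most $Kr_n$.

Apply Lemma 3.3(a) to the resulting family. With probability at least $1-2d/M^2$, for infinitely many $k\in\mathcal K$,
$$|T_n\{\boldsymbol\theta_k,\mathbf Z_n(\boldsymbol\theta_k)\}|\ge(x_k/3-3M)\omega(t)-Kr_n.$$
Use (3.1), $\omega(t)\ge\omega(2^{-k})$ and $x_k\to\infty$, and then let $M\to\infty$. ∎

**Proof of Theorem 2.3.** By Lemma 3.1 and (3.1), a.s. for large $n$,
$$\|R_n^\nu\|\le K(\log\log n)^{1/2}\,\omega\{K(\log\log n/n)^{1/2}\}+Kr_n.$$
This gives both upper bounds.

For the lower bound, let $0<\Lambda'<\Lambda$, $c=\Lambda'/(2\sqrt{\lambda_0})$ and $x_k=c/\omega(2^{-k})$. Infinitely many $k$ satisfy $\omega(2^{-k})\ge\Lambda'(\log k)^{-1/2}$. For such $k$, monotonicity of $\omega$ gives $e^{-4\lambda_0x_i^2}\ge1/k$ for all $k/2\le i\le k$. Thus $\sum_ke^{-4\lambda_0x_k^2}=\infty$, and the series still diverges over $\mathcal K=\{k:x_k\le k^{1/2}\}$. Lemma 3.4 yields $\limsup\|R_n^\nu\|\ge c/4$ a.s. ∎

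For Theorem 2.2, we need to control gradients by second differences along the axes. The next lemma is a localized form of the classical semigroup description of Hölder spaces; see [14, Chapter V]. Put $q=1+\beta$, $\chi=\beta/4$ and $w(h)=\max(h^{q-\chi},h^{q+\chi})$.

**Lemma 3.5.** *Let $\Phi\in C^1(\mathbb R^d)$ be bounded, with bounded gradient. Suppose that, for all $j$, $\mathbf z$ and $h>0$,*
$$|\Phi(\mathbf z+h\mathbf e_j)-2\Phi(\mathbf z)+\Phi(\mathbf z-h\mathbf e_j)|\le(1+|\mathbf z|)^\chi w(h).\tag{3.4}$$
*Then $|\nabla\Phi(\mathbf z)-\nabla\Phi(\mathbf 0)|\le K$ on $[-2,2]^d$, where $K$ depends only on $d$ and $\beta$.*

**Proof.** Let $P_t$ denote convolution with the $N(\mathbf 0,tI)$ density, and let $H_t=\partial_tP_t\Phi=\frac12\sum_j\partial_j^2P_t\Phi$. The second derivative of a centered univariate normal density is even and integrates to zero. So $\partial_j^2P_t\Phi$ is an integral of the differences in (3.4), which gives
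$$|H_t(\mathbf z)|\le Kt^{-1}w(\sqrt t)(1+\sqrt t+|\mathbf z|)^\chi .$$
As $H_t=P_{t/2}H_{t/2}$, the derivatives of $H_t$ of order $i\in\{1,2\}$ are at most $Kt^{-1-i/2}w(\sqrt t)(1+\sqrt t)^\chi$ on $[-2,2]^d$. Now
$$\nabla\Phi(\mathbf z)-\nabla\Phi(\mathbf 0)=-\int_0^\infty\{\nabla H_t(\mathbf z)-\nabla H_t(\mathbf 0)\}\,dt.$$
Use $i=1$ for $t\le1$ and $i=2$ for $t>1$. Both integrals converge, because $q-\chi>1$ and $q+2\chi<2$. ∎

We next regularize the terms of $S$. For $A\ge1$, $k\ge1$ and $m\ge0$, put
$$y_{k,m}=A\min\{(\varepsilon_k/\delta_{k,m})^{1/q},k^{1/4}\},\qquad x_{k,m}=\min_{k',m'}\{y_{k',m'}+|k-k'|+|m-m'|\}.$$
The number $y_*=\inf_{k,m}y_{k,m}/A\le1$ does not depend on $A$. The array $x$ is 1-Lipschitz in each index, and
$$Ay_*\le x_{k,m}\le Ak^{1/4},\qquad\delta_{k,m}\le(A/x_{k,m})^q\varepsilon_k.\tag{3.5}$$
For $m>k/2$, we have $\delta_{k,m}\le2^{-k}(2^{-m}+2^{-k})\le K\varepsilon_kk^{-1/2}$. Hence $y_{k,m}=Ak^{1/4}$ if $m>k/2$ and $k$ is large. In particular, $y_*>0$ whenever $S(\lambda)<\infty$ for some $\lambda$.

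Call $(k,m)$ a *peak* if $m\le k/2$ and $x_{k,m}=A(\varepsilon_k/\delta_{k,m})^{1/q}$. For every $\lambda>0$, the three series
$$\sum_{\text{peaks}}e^{-\lambda x_{k,m}^2}\ \le\ S(\lambda A^2)\ \le\ \sum_k\sum_{m\le k/2}e^{-\lambda x_{k,m}^2}\tag{3.6}$$
converge or diverge together. Indeed, let $k$ be large and $m\le k/2$. A minimizer $(k',m')$ in the definition of $x_{k,m}$ lies within distance $Ak^{1/4}$ of $(k,m)$, so $k'\ge k/2$ and $m'\le k'$. By the Lipschitz property, $x_{k',m'}=y_{k',m'}$. Thus $(k',m')$ is a peak or $y_{k',m'}=Ak'^{1/4}$. Moreover, $x_{k,m}^2\ge y_{k',m'}^2+(k-k')^2+(m-m')^2$. Apart from finitely many terms, the last series in (3.6) is therefore at most a constant times the sum of the first series and $\sum_k(k+1)e^{-\lambda\sqrt k}$.

Given $k$ and $\boldsymbol\theta\in[0,\pi]^d$, let $x_j=x_{k,m(\theta_j)}$ for active $j$ and $x_j=0$ otherwise. Define the box $\mathcal B_k(\boldsymbol\theta)=\prod_j[-x_j,x_j]$.

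**Lemma 3.6.** *Suppose that $y_*>0$. Then $\omega(2^{-k})\le K\rho_{4^k}$. Moreover, if $A\ge1/y_*$ and $k$ is large enough, depending on $A$, then for all $n\in(4^{k-1},4^k]$, all $\boldsymbol\theta\in[0,\pi]^d$ and all $\mathbf z,\mathbf z'\in\mathcal B_k(\boldsymbol\theta)$,*
$$|T_n(\boldsymbol\theta,\mathbf z)-T_n(\boldsymbol\theta,\mathbf z')|\le KA^q\rho_{4^k}\max_{j\text{ active}}\frac{|z_j-z_j'|}{x_j}.\tag{3.7}$$

**Proof.** The form of $\rho_n$ implies that, for all $k,k'\ge1$,
$$\varepsilon_{k'}/\varepsilon_k\le K2^{q(k-k')}\max(k/k',k'/k)^K.\tag{3.8}$$
We check (3.4), up to a factor $K$, for
$$\Phi(\mathbf z)=A^{-q}\varepsilon_k^{-1}\Gamma(\theta_1+2^{-k}x_1z_1,\dots,\theta_d+2^{-k}x_dz_d).$$
Only active $j$ need be considered. Write $m=m(\theta_j)$, $x=x_j\in[1,Ak^{1/4}]$ and $H=1+|\log_2h|$. Define the integer $k'$ by $2^{-k'-1}<2^{-k}xh\le2^{-k'}$, so that $|k-k'|\le\log_2x+H$.

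If $k'\le0$, then $h>2^{k-1}/x$, and for large $k$ the second difference is at most $2/\varepsilon_k\le2h^{q+\chi}$.

Now let $k'\ge1$. For large $k$, we have $\log_2x\le k/2$, whence $\max(k/k',k'/k)\le4H$. Let $m'$ be the level of $\theta_j+2^{-k}xz_j$; by continuity, we may assume that it is finite. By (3.5) and (3.8), the second difference is at most
$$A^{-q}\delta_{k',m'}/\varepsilon_k\le KH^Kh^q(x/x_{k',m'})^q.\tag{3.9}$$
If $|\mathbf z|>2^{k/4}$, then $(x/x_{k',m'})^q\le x^q\le(1+|\mathbf z|)^\chi$ for large $k$. If $|\mathbf z|\le2^{k/4}$, then $|m-m'|\le1$ for large $k$, because $m\le k/2$. In that case
$$x\le x_{k',m'}+\log_2x+H+1\le x_{k',m'}+x/2+H+2,$$
so $x\le8Hx_{k',m'}$. Powers of $H$ are absorbed by passing from $h^q$ to $w(h)$, and (3.4) follows.

For $\mathbf z\in\mathcal B_k(\boldsymbol\theta)$, let $\zeta_j=2^kz_j/(\sqrt n\,x_j)\in[-2,2]$ for active $j$ and $\zeta_j=0$ otherwise. Then
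$$T_n(\boldsymbol\theta,\mathbf z)=\sqrt n\,A^q\varepsilon_k\{\Phi(\boldsymbol\zeta)-\Phi(\mathbf 0)-\nabla\Phi(\mathbf 0)\cdot\boldsymbol\zeta\},$$
and Lemma 3.5 gives (3.7).

For the first claim, repeat the argument with $A=1/y_*$ and all $x_j$ replaced by one. The ratio in (3.9) is then at most one at every level, and Lemma 3.5 gives $2^{-k}\omega(2^{-k})\le K\varepsilon_k$. ∎

**Proof of Theorem 2.2.** (i) Here $y_*>0$. Take $A\ge\max(1/y_*,16\sqrt\lambda)$. Then $\sum_k\sum_{m\le k/2}\exp(-x_{k,m}^2/256)<\infty$ by (3.6). By Lemma 3.1 and the Borel–Cantelli lemma, a.s., $\mathbf Z_n(\boldsymbol\theta)\in\mathcal B_k(\boldsymbol\theta)$ for all $\boldsymbol\theta$ and all large $n$. The claim follows from (3.1) and Lemma 3.6 with $\mathbf z'=\mathbf 0$.

(ii) Suppose first that $y_*=0$. Since $\delta_{k,m}\le2^{1-k}\omega(2^{-k})$, the ratio $\omega(2^{-k})/\rho_{4^k}$ tends to infinity along some set $\mathcal K$. Lemma 3.4, with $x_k\to\infty$ slowly enough along $\mathcal K$, gives the claim.

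Suppose now that $y_*>0$. Fix $M\ge1$ and $A\ge8M/y_*$. Consider a peak $(k,m)$ with $k$ large, and write $x=x_{k,m}\ge8M$. A second difference equals $D(\boldsymbol\theta,h\mathbf e_j)+D(\boldsymbol\theta,-h\mathbf e_j)$. Hence there are $j$, $\boldsymbol\theta\in[0,\pi]^d$ with $m(\theta_j)=m$, and $|h|\le2^{-k}$ such that
$$|D(\boldsymbol\theta,h\mathbf e_j)|\ge\delta_{k,m}/3=(A/x)^q\varepsilon_k/3.$$
Define $l\ge1$ by $2^l\le x/4<2^{l+1}$. Put $k^*=k+l\le2k$, $n=4^{k^*}$ and $\mathbf z=\sqrt n\,h\mathbf e_j$, so that $|\mathbf z|\le2^l$. By (3.8),
$$|T_n(\boldsymbol\theta,\mathbf z)|\ge A^q\rho_n/K.$$
Also, $x_{k^*,m}\ge x-l\ge3x/4$. On the event $|\mathbf Z_n(\boldsymbol\theta)-\mathbf z|\le M$, both $\mathbf z$ and $\mathbf Z_n(\boldsymbol\theta)$ therefore lie in $\mathcal B_{k^*}(\boldsymbol\theta)$, and (3.7) gives
$$|T_n\{\boldsymbol\theta,\mathbf Z_n(\boldsymbol\theta)\}|\ge A^q\rho_n\Big(\frac1K-\frac{KM}{Ay_*}\Big).\tag{3.10}$$

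By (3.6), $\sum_{\text{peaks}}e^{-\lambda_0x^2}=\infty$, and so $\sum_{\text{peaks}}\exp(-\lambda_04^l)=\infty$. Peaks sharing the same pair $(k^*,m)$ have distinct values of $l$. Keeping only the one with the smallest $l$ reduces the last series by at most a constant factor. Lemma 3.3(b) applies to the retained triples $(k^*,\boldsymbol\theta,\mathbf z)$. Thus (3.10) holds infinitely often with probability at least $1-2d/M^2$.

By Lemma 3.6, the right side of (3.1) is at most $K\rho_n$. Letting first $A\to\infty$ and then $M\to\infty$ completes the proof. ∎

## 4. Proof of Theorem 2.4

We use mixtures of product measures whose copulas have sharp, but smooth, corners at locations determined by the mixing weights. Only rational points $\mathbf u$ are needed, so all suprema may be restricted to them.

*The family.* Let $\mathcal P=\prod_{l\ge1}(1-2\cdot4^{-l},1-4^{-l})$, and let $\mu$ be the product of the uniform laws. For $\mathbf p\in\mathcal P$, put $p_0=0$ and $w_l=p_l-p_{l-1}$. Then $\sum_lw_l=1$ and $w_l>4^{1-l}/2$. Given $1=v_1<v_2<\cdots$, define
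$$\psi_{\mathbf p}(t)=\sum_{l\ge1}w_le^{-v_lt},\qquad F_{\mathbf p}(\mathbf x)=\psi_{\mathbf p}(-x_1-\dots-x_d),\quad\mathbf x\le\mathbf 0.$$
This is a mixture of product measures with continuous margins. Its copula is $C_{\mathbf p}(\mathbf u)=\psi_{\mathbf p}\{\sum_j\psi_{\mathbf p}^{-1}(u_j)\}$, which is analytic on $(0,1)^d$. Its $j$th partial derivative is $\psi_{\mathbf p}'\{\sum_i\psi_{\mathbf p}^{-1}(u_i)\}/\psi_{\mathbf p}'\{\psi_{\mathbf p}^{-1}(u_j)\}$, which is continuous on $V_j$ because $\psi_{\mathbf p}'(\infty)=0$. This proves (i).

Let $N_k=k!$, so that $\log\log N_k\sim\log k$. We choose the $v_l$ and blocks of integers $I_l=(k_l,2k_l]$ inductively, starting from $k_0=1$. Given $v_l$, put for $k\in I_l$
$$h_k=\tfrac12\,4^{-l}(\log k/N_k)^{1/2},\qquad\tau_k=h_k/(320v_l).$$
Since $c_n=o((\log\log n)^{1/2})$, we can take $k_l>2k_{l-1}$ so large that
$$h_k\le4^{-l}/l,\qquad N_k^{1/2}\tau_k\ge l\max(1,c_{N_k}),\qquad k\in I_l.\tag{4.1}$$
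Then take $v_{l+1}>v_l$ so large that $e^{-v_{l+1}\tau_k}\le\tau_k/4$ for all $k\in I_l$.

*The corner.* For $k\in I_l$, let $\mathbf p^0=\mathbf p$, and obtain $\mathbf p^\pm$ from $\mathbf p$ by adding $\pm h_k$ to $p_l$. Let $\mathbf u=(u_1,1/4,1,\dots,1)$, where $u_1\in[p_l,p_l+h_k/2]$ is rational and measurable in $\mathbf p$. We claim that, if $\mathbf p^\pm\in\mathcal P$,
$$2C_{\mathbf p}(\mathbf u)-C_{\mathbf p^+}(\mathbf u)-C_{\mathbf p^-}(\mathbf u)\ge8\tau_k.\tag{4.2}$$
For any generator $\psi$ in the family, $e^{-t}/2\le\psi(t)\le e^{-t}$, so $t_2=\psi^{-1}(1/4)\in[\log2,\log4]$. With $t_1=\psi^{-1}(u_1)$, its copula satisfies
$$\min(t_1,1)/16\le\tfrac14-C(\mathbf u)=\psi(t_2)-\psi(t_1+t_2)\le t_1.$$
The lower bound comes from the first term of $\psi$, and the upper bound from $|\psi'(t_2)|\le1/(et_2)\le1$.

For $\mathbf p$, we have $\psi_{\mathbf p}(\tau_k)\le p_l-w_1(1-e^{-\tau_k})+e^{-v_{l+1}\tau_k}\le p_l$, so $t_1\le\tau_k$. For $\mathbf p^+$, we have $\psi_{\mathbf p^+}(t)\ge p_l+h_k-v_lt$, so $t_1\ge h_k/(2v_l)=160\tau_k$. Together with $C_{\mathbf p^-}(\mathbf u)\le1/4$, these bounds give (4.2).

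Passing from $\mathbf p$ to $\mathbf p^\pm$ moves mass $h_k$ between two mixture components of weight at least $4^{-l}/2$. Therefore
$$F_{\mathbf p}=\tfrac12(F_{\mathbf p^+}+F_{\mathbf p^-}),\qquad|dF_{\mathbf p^\pm}/dF_{\mathbf p}-1|\le(\log k/N_k)^{1/2}.\tag{4.3}$$
The likelihood ratio of at most $N_k$ observations thus has second moment at most $k$. That of $N_{k-1}$ observations has second moment at most $k^{1/k}$, so the corresponding total variation distance tends to zero uniformly in $\mathbf p$.

*Good indices.* For $\sigma\in\{-,0,+\}$, let $Q_k^\sigma$ be the law obtained by fixing the first $N_{k-1}$ observations and drawing the next $N_k-N_{k-1}$ from $F_{\mathbf p^\sigma}$. Call $k\in I_l$ *good* if $\mathbf p^\pm\in\mathcal P$ and
$$Q_k^\sigma\big(\|\hat C_{N_k}-C_{\mathbf p^\sigma}\|>\tau_k\big)\le1/8\qquad\text{for all three }\sigma.$$
To handle the moving parameters $\mathbf p^\pm$, we average over $\mathbf p$, as in the classical argument on superefficiency [1]. Draw $\mathbf p$ from $\mu$ and the data from $F_{\mathbf p}$. By (4.1), Markov's inequality, the total variation bound and translation invariance of Lebesgue measure, the probability that $k\in I_l$ is not good is at most
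$$\frac2l+24\int\mathbb P_{\mathbf p}\big(N_k^{1/2}\|\hat C_{N_k}-C_{\mathbf p}\|>l\big)\,d\mu(\mathbf p)+o(1).$$
By dominated convergence, this tends to zero as $k\to\infty$ through the blocks. So, with probability tending to one, at least half of the indices in $I_l$ are good. Almost surely, this happens for infinitely many $l$. By Fubini's theorem, for $\mu$-almost every $\mathbf p$,
$$\sum_{k\text{ good}}1/k=\infty\qquad\text{a.s. under }F_{\mathbf p}.\tag{4.4}$$

*Conclusion.* Fix such a $\mathbf p$ and any functions $f_{n,i}$. Put $J_k=\sum_{i\le N_k}f_{N_k,i}(\mathbf u,\mathbf X_i)$ and $E_k=\{|\hat C_{N_k}(\mathbf u)-J_k|\ge\tau_k\}$.

Let $k$ be good. Complete the first $N_{k-1}$ observations to two samples of size $N_k$, using independent draws from $F_{\mathbf p^+}$ and from $F_{\mathbf p^-}$. Form two more samples by exchanging the $i$th new observations of the first two with probability $1/2$, independently over $i$. By (4.3), each exchanged sample has law $Q_k^0$.

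The sum of the values of $J_k$ is the same for the exchanged pair as for the original pair. With probability at least $1/2$, all four values of $\hat C_{N_k}(\mathbf u)$ are within $\tau_k$ of their targets. By (4.2), their sums over the two pairs then differ by at least $4\tau_k$, so one of the four samples lies in $E_k$.

Consequently, $Q_k^\sigma(E_k)\ge1/8$ for some $\sigma$. The Cauchy–Schwarz inequality and the second moment bound give
$$\mathbb P_{\mathbf p}(E_k\mid\mathbf X_1,\dots,\mathbf X_{N_{k-1}})=Q_k^0(E_k)\ge\frac1{64k}.$$
The event $E_k$ depends only on the first $N_k$ observations. By (4.4) and Lévy's conditional Borel–Cantelli lemma, infinitely many $E_k$ occur a.s. On $E_k$ with $k\in I_l$, (4.1) shows that the normalized supremum in (ii), at $n=N_k$, is at least $l$. ∎
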